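\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bT}{\overline{\Theta}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bZ}{\overline{Z}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\hP}{\widehat{\Phi}}

\title{\bf Sharp Global Rates and Stopping Tolerances of the Regularized Proximal Point Algorithm for Fused Multiple Graphical Lasso Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fused multiple graphical Lasso estimates several related precision matrices at once. Zhang, Zhang, Sun and Toh solved it by a regularized proximal point algorithm, and showed that the algorithm is eventually linearly convergent when the subproblem tolerances are summable. This paper determines, up to absolute constants, how fast the same algorithm converges in the worst case and how inexactly its subproblems may be solved. Suppose that the eigenvalues of the solution lie in $[1/\gamma,\gamma]$. We prove that the distance to the solution contracts by an explicit factor at every iteration and from every starting point. With a proximal parameter $\sigma\in[\gamma^{-2},\gamma^2]$, each further digit of accuracy costs $O(\gamma^2/\sigma)$ iterations, where the known rate gives $O(\gamma^4/\sigma^2)$. No summability is needed. The relative residual of the subproblems only has to stay below an explicit constant, and we also give a stopping rule that involves no problem constants. Fused graphical Lasso examples show that the rate is attained, and that the algorithm can fail to converge once our tolerance is exceeded by an absolute factor.
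\end{abstract}

\section{Introduction}
In a Gaussian graphical model, conditional independence is read from the zeros of the precision matrix, and an $\ell_1$ penalty is the usual way to produce such zeros \citep{banerjee}. When the observations come from several related classes or time periods, it pays to estimate all the precision matrices together \citep{danaher,yang}. Given sample covariance matrices $S=(S^{(1)},\dots,S^{(L)})$ of order $p$, one solves
\begin{equation}\label{model}
\min_{\Theta}\ \sum_{l=1}^L\Big(-\log\det\Theta^{(l)}+\langle S^{(l)},\Theta^{(l)}\rangle\Big)+\cP(\Theta).
\end{equation}
Our main interest is the fused graphical Lasso (FGL) problem, in which
\begin{equation}\label{fgl}
\cP(\Theta)=\lambda_1\sum_{l=1}^L\sum_{i\ne j}|\Theta^{(l)}_{ij}|+\lambda_2\sum_{l=2}^L\sum_{i\neq j}|\Theta^{(l)}_{ij}-\Theta^{(l-1)}_{ij}|.
\end{equation}

Problems of the form \eqref{model} have been solved by the alternating direction method of multipliers \citep{danaher}, by a proximal Newton-type method \citep{yang}, and by the regularized proximal point algorithm (rPPA) of \citet{zzst19}. The last method generates primal-dual iterates $z^k=(\Theta^k,\Omega^k,X^k)$ with proximal parameters $\sigma_k\uparrow\sigma_\infty\le\infty$. Its $k$-th subproblem is solved by a semismooth Newton (SSN) method until the gradient residual $E^k$ satisfies
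\[
{\rm (A)}\ \ \|E^k\|\le\varepsilon_k/\sigma_k,\qquad
{\rm (B)}\ \ \|E^k\|\le(\delta_k/\sigma_k)\,\|(\Theta^{k+1},\Omega^{k+1})-(\Theta^k,\Omega^k)\|.
\]
Let $r_k$ be the distance from $z^k$ to the Karush-Kuhn-Tucker (KKT) point. Theorem 3.1 of \citet{zzst19}, which rests on \citet{rock}, assumes that $\{\varepsilon_k\}$ and $\{\delta_k\}$ are summable. It states that $r_k\to0$ under (A), and that under (A) and (B), for all sufficiently large $k$,
\begin{equation}\label{old}
r_{k+1}\le\mu_kr_k,\qquad \mu_k=\big[\kappa(\kappa^2+\sigma_k^2)^{-1/2}+\delta_k\big]/(1-\delta_k).
\end{equation}
Here $\kappa$ is a local error bound constant. Neither $\kappa$ nor the index from which \eqref{old} holds is estimated.

Later work has extended this theory in several ways. \citet{zzst20} proved local Lipschitz continuity of the KKT solution mapping for all convex positively homogeneous regularizers, and \citet{wang} treated a clustered regularizer. \citet{lst} obtained an estimate of the form \eqref{old} for all $k\ge0$, again with summable tolerances and with a constant $\kappa$ that depends on the starting point. For general monotone operators the factor $\kappa(\kappa^2+\sigma^2)^{-1/2}$ cannot be improved \citep{tao,gu}, and a fixed relative tolerance can destroy convergence \citep{solodov}. Fixed tolerances become safe if one adds a correction step \citep{solodov} or puts an auxiliary sequence into the stopping test \citep{eckstein,zhu}. The test of \citet{zhu}, which is the closest to our setting, still forces $\|E^k\|\le\|z^{k+1}-z^k\|/\sigma_k$. Nonsummable absolute errors have been analysed by means of strong monotonicity and related properties \citep{le,brito}, but the KKT operator of \eqref{model} is not strongly monotone, even at the solution.

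In this paper, we leave the iteration of rPPA unchanged and sharpen its convergence theorem. Let $\gamma\ge1$ be the smallest number such that the eigenvalues of the solution lie in $[1/\gamma,\gamma]$. Let $\Lambda$ be the diameter of the range of $\partial\cP$, and put $K=\gamma(\gamma+\Lambda)$. For the FGL problem these constants can be bounded from the data.
\begin{itemize}
\item[(a)] \emph{Rate.} Every iteration contracts $r_k$ by an explicit factor. If $\sigma_k\equiv\sigma\in[\gamma^{-2},\gamma^2]$, then $r_k\le\epsilon$ after
\[
O\Big(\frac{\gamma r_0}{\sigma}+\frac{\gamma^2}{\sigma}\log\frac{r_0}{\epsilon}\Big)
\]
iterations, and neither term can be improved. The worst-case order of $\kappa$ is $\gamma^2$, so \eqref{old} gives $\gamma^4/\sigma^2$ in place of $\gamma^2/\sigma$.
\item[(b)] \emph{Tolerance.} These estimates need neither (A) nor summability. For $\sigma_k\ge\gamma^{-2}$ they allow $\delta_k$ of order $\max\{\sqrt{\sigma_k/K},\,\sigma_k/K\}$, whereas $\mu_k<1$ in \eqref{old} requires $\delta_k<\min\{1/2,\,\sigma_k^2/(4\kappa^2)\}$. Our order is the largest possible on the class of FGL problems with $\Lambda\le\gamma$. Moreover, if $\delta_k/\sigma_k$ has a limit, then (B) alone guarantees convergence on all FGL problems if and only if this limit is zero.
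\end{itemize}
The upper bounds hold for every Lipschitz convex regularizer. Their proof recovers the error in all three blocks of $z^k$ from the curvature of the log-determinant in one block. A similar use of one smooth, strongly convex block appears in the analysis of the alternating direction method by \citet{deng}. Here that block is neither globally smooth nor strongly convex, and the residual $E^k$ has to be absorbed as well. The nonconvergent example is a slow rotation, in the spirit of the example of \citet{solodov}, which we produce inside an FGL problem by means of the fusion penalty.

Section 2 establishes a global error bound. Section 3 contains the convergence results and a bound on the number of Newton steps. Section 4 gives the matching examples, and Section 5 concludes.

\medskip\noindent{\bf Notations.}
$\cY$ is the product of $L$ copies of the space of symmetric $p\times p$ matrices. Its elements are treated as block diagonal matrices, so products, inverses, determinants and the order $\succ$ have their usual meaning. We write $\|\cdot\|$ for the Frobenius norm on $\cY$ and its powers, and $\|\cdot\|_2$ for the spectral norm. For $Y\in\cY$, $Y_{[ij]}=(Y^{(1)}_{ij},\dots,Y^{(L)}_{ij})$. For $\Omega\succ0$, $\|Y\|_\Omega=\|\Omega^{-1/2}Y\Omega^{-1/2}\|$. The vector of ones is $\mathbf 1$.

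\section{Preliminaries}
For a closed proper convex function $h$, let $\Prox_h(u)=\arg\min_v\{h(v)+\frac12\|v-u\|^2\}$. This mapping is nonexpansive, and $v=\Prox_h(u)$ if and only if $u-v\in\partial h(v)$. On $\cY$, let $\vartheta(\Omega)=-\log\det\Omega$ if $\Omega\succ0$ and $\vartheta(\Omega)=+\infty$ otherwise. The following assumption is in force throughout.

\begin{assumption}
The function $\cP:\cY\to\mathbb R$ is convex and globally Lipschitz, and problem \eqref{model} has a solution $\bT$.
\end{assumption}
It holds for the FGL problem when $\lambda_1>0$ and the diagonal of $S$ is positive \citep[Theorem 2.1]{yang}.

\subsection{The KKT Point and Its Size}
Splitting the variable in \eqref{model} by the constraint $\Theta=\Omega$ gives the Lagrangian
\[
\mathcal L(\Theta,\Omega,X)=\vartheta(\Omega)+\langle S,\Theta\rangle+\cP(\Theta)-\langle\Theta-\Omega,X\rangle .
\]
Its KKT operator is the monotone mapping defined at $z=(\Theta,\Omega,X)$ with $\Omega\succ0$ by
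\[
\cT(z)=\big\{(Z+S-X,\ X-\Omega^{-1},\ \Theta-\Omega)\ \big|\ Z\in\partial\cP(\Theta)\big\}.
\]
Since $\vartheta$ is strictly convex, $\cT$ has the unique zero $\bar z=(\bT,\bT,\bX)$, where $\bX=\bT^{-1}$ and $\bZ:=\bX-S\in\partial\cP(\bT)$. We set
\begin{equation}\label{const}
\gamma=\max\{\|\bT\|_2,\|\bX\|_2\},\qquad \Lambda={\rm diam}\bigcup_{\Theta\in\cY}\partial\cP(\Theta),\qquad K=\gamma(\gamma+\Lambda).
\end{equation}
Note that $K\ge\gamma^2\ge1$. The next estimates, of a type that goes back to \citet{banerjee}, make the tolerances of Section 3 computable in advance.

\begin{proposition}\label{apriori}
Consider the FGL problem with $\lambda_1>0$ and $s_*=\min_{i,l}S^{(l)}_{ii}>0$. Let $s^*=\max_{i\ne j,\,l}|S^{(l)}_{ij}|$. Then
\[
\Lambda\le2p\sqrt L(\lambda_1+2\lambda_2),\qquad
\|\bX\|_2\le\max_l{\rm tr}\,S^{(l)},\qquad
\|\bT\|_2\le\frac{pL}{s_*}\max\Big\{1,\frac{s^*}{\lambda_1}\Big\}.
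\]
\end{proposition}
\begin{proof}
A subgradient of $\cP$ has zero diagonal, and its entries have modulus at most $\lambda_1+2\lambda_2$. This gives the first bound. It also gives ${\rm tr}\,\bX^{(l)}={\rm tr}\,S^{(l)}$, and hence the second. Let $t=1/\max\{1,s^*/\lambda_1\}$, and let $S_{\rm d}$ be the diagonal part of $S$. By positive homogeneity, $\langle\bZ,\bT\rangle=\cP(\bT)\ge-t\langle S-S_{\rm d},\bT\rangle$. Therefore
\[
pL=\langle S+\bZ,\bT\rangle\ge(1-t)\langle S,\bT\rangle+t\langle S_{\rm d},\bT\rangle\ge ts_*\,{\rm tr}\,\bT.\qedhere
\]
\end{proof}

\subsection{A Global Error Bound for the Solution Mapping}
The third inequality below is a standard consequence of self-concordance \citep{nesterov}. We include its short proof.

\begin{lemma}\label{logdet}
Let $A,B\succ0$, $\omega=B-A$, $g=A^{-1}-B^{-1}$ and $D=\langle g,\omega\rangle$. Then
\begin{gather*}
\|\omega\|^2\le\|A\|_2(\|A\|_2+\|\omega\|)D,\qquad
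\|g\|^2\le\|A^{-1}\|_2(\|A^{-1}\|_2+\|g\|)D,\\
\|B^{1/2}gB^{1/2}\|\le D+\sqrt D .
\end{gather*}
\end{lemma}
\begin{proof}
Since $g=A^{-1}\omega B^{-1}$, we have $D=\|A^{-1/2}\omega B^{-1/2}\|^2\ge\|\omega\|^2/(\|A\|_2\|B\|_2)$. Also $\|B\|_2\le\|A\|_2+\|\omega\|$, and the first inequality follows. The second is the first applied to $A^{-1}$ and $B^{-1}$. For the third, let $G=B^{1/2}gB^{1/2}\succ-I$. Then $B^{-1/2}\omega B^{-1/2}=G(I+G)^{-1}$, so $D={\rm tr}\,(G^2(I+G)^{-1})\ge\|G\|^2/(1+\|G\|)$. Solving for $\|G\|$ gives the claim.
\end{proof}

Given $z=(\Theta,\Omega,X)$ and $W=(W_1,W_2,W_3)\in\cT(z)$ with subgradient $Z$, we write
\begin{equation}\label{dev}
(\theta,\omega,x)=z-\bar z,\qquad s=\|z-\bar z\|,\qquad g=\bX-\Omega^{-1},\qquad D=\langle g,\omega\rangle .
\end{equation}
In this notation,
\begin{equation}\label{W}
W_1=Z-\bZ-x,\qquad W_2=x+g,\qquad W_3=\theta-\omega,
\end{equation}
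and the monotonicity of $\partial\cP$ gives
\begin{equation}\label{mono}
\langle W,z-\bar z\rangle=\langle Z-\bZ,\theta\rangle+D\ge D .
\end{equation}

\begin{proposition}\label{eb}
For every $z$ and every $W\in\cT(z)$,
\begin{align}
s&\le2\sqrt{\gamma(\gamma+s)D}+\|W\|,\label{split}\\
s&\le6\gamma(\gamma+s)\|W\|.\label{global}
\end{align}
In particular, $s\le12\gamma^2\|W\|$ whenever $\|W\|\le1/(12\gamma)$.
\end{proposition}
\begin{proof}
Inequality \eqref{split} is trivial if $\|W\|>s$. Otherwise $\|g\|\le\|x\|+\|W_2\|\le2s$, and Lemma \ref{logdet} gives
\[
2\|\omega\|^2+\|g\|^2\le\big(2\gamma(\gamma+s)+\gamma(\gamma+2s)\big)D\le4\gamma(\gamma+s)D .
\]
By \eqref{W}, $z-\bar z=(\omega,\omega,-g)+(W_3,0,W_2)$, which proves \eqref{split}. By \eqref{mono}, $D\le s\|W\|$. Hence the first term in \eqref{split} is at most $s/2+2\gamma(\gamma+s)\|W\|$. This yields \eqref{global} because $\gamma\ge1$. The last claim follows from \eqref{global}.
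\end{proof}

From now on, $\kappa$ denotes any constant such that $s\le\kappa\|W\|$ whenever $W\in\cT(z)$ is sufficiently small. This is the constant in \eqref{old}, and $\kappa=12\gamma^2$ is admissible. The gain over \eqref{old} will come from \eqref{split}, in which the coefficient of $\|W\|$ is $1$.

\section{Regularized Proximal Point Algorithm}
Given $z^k=(\Theta^k,\Omega^k,X^k)$ and $\sigma_k>0$, define
\[
\hP_k(X)=\min_{\Theta,\Omega}\Big\{\mathcal L(\Theta,\Omega,X)+\frac{\|\Theta-\Theta^k\|^2+\|\Omega-\Omega^k\|^2}{2\sigma_k}\Big\}-\frac{\|X-X^k\|^2}{2\sigma_k}.
\]
This function is strongly concave with modulus $1/\sigma_k$, and
\begin{equation}\label{grad}
\nabla\hP_k(X)=\Prox_{\sigma_k\vartheta}(\Omega^k-\sigma_kX)-\Prox_{\sigma_k\cP}\big(\Theta^k+\sigma_k(X-S)\big)-\frac{X-X^k}{\sigma_k}.
\end{equation}

\medskip\noindent{\bf Algorithm 1} (rPPA; \citealp{zzst19}). Choose $z^0\in\cY^3$. For $k=0,1,\dots$:
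\begin{itemize}
\item[] {\bf Step 1.} Choose $\sigma_k>0$ and compute
\begin{equation}\label{sub}
X^{k+1}\approx\arg\max_X\hP_k(X).
\end{equation}
\item[] {\bf Step 2.} Set $\Theta^{k+1}=\Prox_{\sigma_k\cP}(\Theta^k+\sigma_k(X^{k+1}-S))$ and $\Omega^{k+1}=\Prox_{\sigma_k\vartheta}(\Omega^k-\sigma_kX^{k+1})$.
\end{itemize}

Let $E^k=\nabla\hP_k(X^{k+1})$, $d_k=\|z^{k+1}-z^k\|$ and $r_k=\|z^k-\bar z\|$. By \eqref{grad}, Step 2 and the definition of $E^k$ are together equivalent to
\begin{equation}\label{incl}
W^{k+1}:=(z^k-z^{k+1})/\sigma_k-(0,0,E^k)\in\cT(z^{k+1}).
\end{equation}
We call the iteration exact if $E^k=0$. We study two stopping criteria for \eqref{sub}:
\begin{align*}
{\rm (B')}\quad&\|E^k\|\le\eta_kd_k;\\
{\rm (C)}\quad&\|E^k\|\le d_k/8\quad\text{and}\quad\|E^k\|_{\Omega^{k+1}}\le\tfrac14\min\{1,\,d_k/\sqrt{\sigma_k}\}.
\end{align*}
Criterion (B) implies (B$'$) with $\eta_k=\delta_k/\sigma_k$. Criterion (C) contains no tolerance sequence and no problem constant. If $z^k\ne\bar z$, the exact iteration has $d_k>0$. A convergent inner solver therefore meets (C), or (B$'$) with $\eta_k>0$, after finitely many steps. The tolerance that we allow in (B$'$) is
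\[
\bar\eta(\sigma)=\max\Big\{\frac1{32K},\ \min\Big\{\frac18,\frac1{2\sqrt{\sigma K}}\Big\}\Big\}.
\]

\begin{theorem}\label{main}
Let $z^k$ and $\sigma_k>0$ be arbitrary. Suppose that the $k$-th iteration of Algorithm 1 satisfies either {\rm (B$'$)} with $\eta_k\le\bar\eta(\sigma_k)$, or {\rm (C)}. Then
\begin{equation}\label{rate}
r_{k+1}^2\le\Big(1-\frac1{N_k}\Big)r_k^2,\qquad N_k=2+\frac4{\sigma_k^2}+\frac{4\gamma(\gamma+r_{k+1})}{\sigma_k}.
\end{equation}
In particular $r_{k+1}\le r_k$, so $r_{k+1}$ may be replaced by $r_k$ in $N_k$. Moreover,
\begin{equation}\label{fast}
r_{k+1}\le12\gamma(\gamma+r_k)\big(\sigma_k^{-1}+\eta_k\big)\,r_k,
\end{equation}
where under {\rm (C)} we put $\eta_k=(\gamma+r_k)/(4\sqrt{\sigma_k})$. If every iteration satisfies the hypothesis and $\inf_k\sigma_k\ge\sigma>0$, then for $\epsilon\in(0,r_0)$ we have $r_k\le\epsilon$ whenever
\begin{equation}\label{count}
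k\ge\frac{8\gamma r_0}{\sigma}+\Big(4+\frac8{\sigma^2}+\frac{8\gamma^2}{\sigma}\Big)\log\frac{r_0}{\epsilon}.
\end{equation}
\end{theorem}
\begin{proof}
For the one-step estimates we drop the index $k$ and use the notation \eqref{dev} for the pair $(z^{k+1},W^{k+1})$. Thus $r=r_k$ and $s=r_{k+1}$. Expanding $\|z^k-\bar z\|^2$ around $z^{k+1}$ and using \eqref{incl} and \eqref{mono}, we get
\begin{equation}\label{energy}
r^2\ge s^2+d^2+2\sigma D+2\sigma\langle E,x\rangle .
\end{equation}
The residual enters only the third block of \eqref{incl}, so $\|W_1\|,\|W_2\|\le d/\sigma$. By \eqref{W} and $\|x\|\le s$,
\begin{equation}\label{xbound}
\|x\|\le y+d/\sigma,\qquad y:=\min\{\Lambda,\|g\|,s\}.
\end{equation}
We claim that either $s\le r/2$ or
\begin{equation}\label{absorb}
2\sigma|\langle E,x\rangle|\le\tfrac12d^2+\sigma D .
\end{equation}

\emph{Case 1: {\rm (B$'$)} holds with $\eta\le1/8$ and $\eta\le1/(2\sqrt{\sigma K})$.} The function $t\mapsto t^2/(\gamma+t)$ is increasing on $[0,\infty)$. Hence Lemma \ref{logdet} gives $y^2\le\gamma(\gamma+y)D\le KD$. By \eqref{xbound},
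\[
2\sigma|\langle E,x\rangle|\le2\sigma\eta d\sqrt{KD}+2\eta d^2\le\sigma D+(\sigma K\eta^2+2\eta)d^2\le\sigma D+\tfrac12d^2 .
\]

\emph{Case 2: {\rm (B$'$)} holds with $1/(2\sqrt{\sigma K})<\eta\le1/(32K)$.} Then $\sigma>256K\ge256$. Assume $s>r/2$. Then $d\le r+s\le3s$ and $\|W\|\le(\sigma^{-1}+\eta)d\le s/8$. So \eqref{split} gives $s^2\le\frac{16}{3}\gamma(\gamma+s)D$. Since $y\le s$ and $y\le\Lambda$, we have $\gamma(\gamma+s)y\le Ks$, and thus $sy\le\frac{16}3KD$. By \eqref{xbound},
\[
2\sigma|\langle E,x\rangle|\le6\sigma\eta sy+2\eta d^2\le32\eta K\sigma D+2\eta d^2\le\sigma D+\tfrac12d^2 .
\]

\emph{Case 3: {\rm (C)} holds.} Write $x=W_2-g$. The third inequality of Lemma \ref{logdet} gives $|\langle E,g\rangle|\le\|E\|_{\Omega^{k+1}}(D+\sqrt D)$. Therefore
\[
2\sigma|\langle E,x\rangle|\le\tfrac14d^2+\tfrac12\sigma D+\tfrac12d\sqrt{\sigma D}\le\tfrac38d^2+\sigma D .
\]
This proves the claim.

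Suppose that \eqref{absorb} holds. Then \eqref{energy} gives $r^2-s^2\ge\sigma D+\frac12d^2$. In all three cases $\|W\|\le(\sigma^{-1}+\frac18)d$. By \eqref{split} and the Cauchy-Schwarz inequality,
\[
s^2\le\Big(\frac{4\gamma(\gamma+s)}{\sigma}+2\Big(\frac1\sigma+\frac18\Big)^2\Big)\Big(\sigma D+\frac{d^2}2\Big)\le(N-1)(r^2-s^2).
\]
This is \eqref{rate}. If instead $s\le r/2$, then \eqref{rate} holds because $N\ge2$.

Under (C) we have $\|E\|\le\|\Omega^{k+1}\|_2\|E\|_{\Omega^{k+1}}\le\eta d$ with the stated $\eta$. Under either criterion, then, $\|W\|\le(\sigma^{-1}+\eta)d$ and $d\le2r$. Now \eqref{fast} follows from \eqref{global}.

For \eqref{count}, put $a=2+4/\sigma^2+4\gamma^2/\sigma$ and $b=4\gamma/\sigma$, so that $N_j\le a+br_{j+1}$. Suppose that $r_k>\epsilon$. For $j<k$, \eqref{rate} and $\log t\le t-1$ give
\[
\frac12\le(a+br_{j+1})\log\frac{r_j}{r_{j+1}}\le a\log\frac{r_j}{r_{j+1}}+b(r_j-r_{j+1}).
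\]
Summing over $j$ gives $k<2br_0+2a\log(r_0/\epsilon)$.
\end{proof}

The next theorem replaces (A) by the weakest possible condition and compares the limiting rate with \eqref{old}.

\begin{theorem}\label{asym}
Let $\{z^k\}$ be generated by Algorithm 1 with $\inf_k\sigma_k>0$.
\begin{itemize}
\item[\rm(i)] $z^k\to\bar z$ if and only if $E^k\to0$.
\item[\rm(ii)] If {\rm (B$'$)} holds with $\eta_k\le1/(32K)$ for all $k\ge\bar k$, then $z^k\to\bar z$, and the convergence is Q-linear from the index $\bar k$ on.
\item[\rm(iii)] Suppose that {\rm (B$'$)} holds with $\eta_k\to0$, and that $\sigma_k\to\sigma_\infty$. If $\sigma_\infty<\infty$, then
\[
r_{k+1}\le\bigg[\Big(1+\max\Big\{\frac{\sigma_\infty^2}{\kappa^2},\ \frac{\sigma_\infty^2}{1+2\gamma^2\sigma_\infty}\Big\}\Big)^{-1/2}+o(1)\bigg]r_k .
\]
If $\sigma_\infty=\infty$, then $r_{k+1}\le(\kappa+o(1))(\sigma_k^{-1}+\eta_k)\,r_k$.
\end{itemize}
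\end{theorem}
\begin{proof}
Part (ii) follows from \eqref{rate}, since $N_k$ is bounded for $k\ge\bar k$.

(i) Necessity follows from $E^k=\Omega^{k+1}-\Theta^{k+1}-(X^{k+1}-X^k)/\sigma_k$. Conversely, let $E^k\to0$. If $\|E^k\|\le d_k/(32K)$, then \eqref{rate} holds. If not, then $\|W^{k+1}\|\le e_k:=(1+32K/\sigma_k)\|E^k\|$. As $e_k\to0$, Proposition \ref{eb} then gives $r_{k+1}\le12\gamma^2e_k$ when $k$ is large. Hence $\{r_k\}$ is bounded, and so is $\{N_k\}$. Thus there is $q<1$ such that $r_{k+1}\le\max\{qr_k,12\gamma^2e_k\}$ for large $k$, and so $r_k\to0$.

(iii) By (ii), $r_k\to0$ and $W^{k+1}\to0$. In the notation of the previous proof, for large $k$,
\begin{equation}\label{kap}
s\le\kappa(\sigma_k^{-1}+\eta_k)d .
\end{equation}
If $\sigma_\infty=\infty$, combine this with $d\le r+s$. If $\sigma_\infty<\infty$, then $2\sigma_k|\langle E,x\rangle|\le\sigma_k\eta_k(s^2+d^2)$ and $\sigma_k\eta_k\to0$. So \eqref{energy} gives
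\[
r^2\ge(1-o(1))(s^2+d^2+2\sigma_kD).
\]
By \eqref{kap}, $d^2\ge(\sigma_\infty^2/\kappa^2-o(1))s^2$. By \eqref{split} and the Cauchy-Schwarz inequality,
\[
s^2\le\big(2\gamma^2/\sigma_\infty+1/\sigma_\infty^2+o(1)\big)(2\sigma_kD+d^2).
\]
These two bounds give the two entries of the maximum.
\end{proof}

With summable tolerances, (A) implies $E^k\to0$ and (B) implies $\eta_k\to0$. Theorem \ref{asym} therefore recovers the convergence statement and the limiting factor of \citet{zzst19} under weaker hypotheses. The second entry of the maximum is the improvement in the rate. When $\sigma_k\to\infty$, the convergence is superlinear as soon as $\delta_k=o(\sigma_k)$, so $\delta_k$ may even tend to infinity.

\subsection{Number of Semismooth Newton Steps for Subproblem \eqref{sub}}
A constant tolerance makes the work per subproblem independent of $k$. Let $\chi=1+2\sigma_k^2$. By \eqref{grad}, $\nabla\hP_k$ is Lipschitz with constant $\chi/\sigma_k$.

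We start the SSN method at $Y^0=X^k$. At the iterate $Y^j$, with $G^j=\nabla\hP_k(Y^j)$, it selects a self-adjoint operator $\mathcal H_j$ with spectrum in $[1/\sigma_k,\chi/\sigma_k]$. The choice of \citet{zzst19} has this property, being $\sigma_k^{-1}I$ plus $\sigma_k$ times two Jacobians of proximal mappings with spectra in $[0,1]$. The direction $V^j$ is computed by at least one conjugate gradient step for $\mathcal H_jV=G^j$, started at zero. Then $Y^{j+1}=Y^j+\alpha_jV^j$, where $\alpha_j$ is the first $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that
\[
\hP_k(Y^j+\alpha V^j)\ge\hP_k(Y^j)+\mu\alpha\langle G^j,V^j\rangle .
\]
Here $\rho\in(0,1)$ and $\mu\in(0,1/2)$ are fixed.

\begin{theorem}
Let $\eta_k>0$ and $q=\min\{1/2,\ \sigma_k\eta_k/(2\chi)\}$. The SSN method meets {\rm (B$'$)} after at most $\lceil\frac{\chi^2}{2\mu\rho}\log(\chi/q^2)\rceil$ steps.
\end{theorem}
\begin{proof}
The direction $V^j$ maximizes $\langle G^j,V\rangle-\frac12\langle V,\mathcal H_jV\rangle$ over a subspace that contains $G^j$. Hence
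\[
\langle G^j,V^j\rangle=\langle V^j,\mathcal H_jV^j\rangle\ge\max\big\{\|V^j\|^2/\sigma_k,\ \sigma_k\|G^j\|^2/\chi\big\}.
\]
It follows that $\hP_k(Y^j+\alpha V^j)-\hP_k(Y^j)\ge\alpha(1-\chi\alpha/2)\langle G^j,V^j\rangle$, so $\alpha_j\ge\rho/\chi$.

Let $\widehat X$ maximize $\hP_k$. Strong concavity gives $\|G^j\|^2\ge(2/\sigma_k)(\hP_k(\widehat X)-\hP_k(Y^j))$. Each step therefore multiplies this gap by at most $1-2\mu\rho/\chi^2$, and
\[
\|Y^j-\widehat X\|^2\le\chi(1-2\mu\rho/\chi^2)^j\|X^k-\widehat X\|^2 .
\]
After the stated number of steps, $\|Y^j-\widehat X\|\le q\|X^k-\widehat X\|\le2q\|Y^j-X^k\|$. Thus $\|G^j\|\le(2q\chi/\sigma_k)\|Y^j-X^k\|\le\eta_k\|Y^j-X^k\|$, which implies (B$'$) for $X^{k+1}=Y^j$.
\end{proof}

For example, take $\sigma_k\equiv1$ and $\eta_k\equiv1/(32K)$. For $\epsilon\le r_0/2$, the algorithm reaches $r_k\le\epsilon$ after $O\big((\gamma r_0+\gamma^2\log(r_0/\epsilon))\log(2K)\big)$ Newton steps in total.

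\section{Worst-case Examples}
In this section $\cP$ is the FGL regularizer \eqref{fgl}. We show that the rate and the tolerance in Theorem \ref{main} have the right order.

\subsection{Slow Convergence}
\begin{theorem}\label{slow}
Let all iterations of Algorithm 1 be exact.
\begin{itemize}
\item[\rm(i)] Consider any FGL problem, and let $\gamma_0$ be the smallest eigenvalue of $\bT$. Then $\kappa\ge\gamma_0^2$. For every $r_0>0$ there is a starting point at distance $r_0$ from $\bar z$ such that
\[
r_k\ge\Big(1-\frac{\sigma_0+\dots+\sigma_{k-1}}{\gamma_0(\gamma_0+r_0)}\Big)r_0\qquad\text{for all }k .
\]
\item[\rm(ii)] Let $S=\gamma^{-1}I$ with $\gamma\ge1$, so that $\bT=\gamma I$ and $\gamma_0=\gamma$. Then for every $k$,
\[
\limsup_{z^0\to\bar z}\ \frac{r_k}{r_0}\ \ge\ \prod_{j<k}\big(1+\sigma_j/\gamma^2\big)^{-1}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $U\in\cY$ have $U^{(1)}_{11}=1$ as its only nonzero entry. Since $\cP$ ignores diagonals, $\bZ\in\partial\cP(\bT+tU)$ for all $t$.

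(i) Take $z^0=\bar z+t(U,U,0)$ with $t=r_0/\sqrt2$. Then $W^0:=(0,\bX-(\bT+tU)^{-1},0)\in\cT(z^0)$. Let $v$ be the first column of $\bX^{(1)}$, so that $\|v\|^2\le v_1/\gamma_0$ and $v_1\le1/\gamma_0$. The Sherman-Morrison formula gives
\[
\|W^0\|=\frac{t\|v\|^2}{1+tv_1}\le\frac{t}{\gamma_0(\gamma_0+t)}\le\frac{r_0}{\gamma_0(\gamma_0+r_0)} .
\]
Letting $r_0\to0$ shows that $\kappa\ge\gamma_0^2$. By \eqref{incl} and monotonicity, $\langle W^j-W^{j+1},W^{j+1}\rangle\ge0$, so $\|W^j\|$ is nonincreasing. Hence $d_j\le\sigma_j\|W^0\|$, and the triangle inequality finishes the proof.

(ii) At $z=\bar z+(u_1U,u_2U,u_3U)$ with $u\in\mathbb R^3$ small, $\cT(z)$ contains $(f_1(u)U,f_2(u)U,f_3(u)U)$, where
\[
f(u)=\Big(-u_3,\ \ u_3+\frac{u_2}{\gamma(\gamma+u_2)},\ \ u_1-u_2\Big).
\]
Let $m=\gamma^{-2}$ and $M=f'(0)$. Since $M+M^T\succeq0$, the map $u\mapsto u+\sigma_jf(u)$ has a smooth local inverse with derivative $(I+\sigma_jM)^{-1}$ at $0$. By \eqref{incl}, this inverse is the exact iteration. The characteristic polynomial $\nu^2(\nu-m)+2\nu-m$ of $M$ changes sign on $(0,m)$, so $M$ has an eigenvalue $\nu\in(0,m)$. If $z^0\to\bar z$ along its eigenvector, then $r_k/r_0\to\prod_{j<k}(1+\sigma_j\nu)^{-1}$.
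\end{proof}

Let $\sigma_k\equiv\sigma$ and $S=\gamma^{-1}I$. By part (i), halving $r_0$ can take $\gamma(\gamma+r_0)/(2\sigma)$ iterations. Part (ii) shows that the logarithmic term of \eqref{count} has the right order for $\gamma^{-2}\le\sigma\le\gamma^2$. It also shows that the factor of order $\gamma^2/\sigma$ in \eqref{fast} is attained for $\sigma\ge\gamma^2$.

The gain over \eqref{old} is not limited to this example. Take any FGL problem and multiply $S$, $\lambda_1$ and $\lambda_2$ by a small $t>0$, as a change of units does. Then $\bT$ is divided by $t$, so $\gamma^2$, $\gamma_0^2$ and the best $\kappa$ are all of order $t^{-2}$. For fixed $\sigma$, the worst-case number of iterations that halve a small error is thus of exact order $t^{-2}$, while \eqref{old} gives order $t^{-4}$.

\subsection{Failure of Convergence above the Tolerance}
If $K\le2\gamma^2$ and $\sigma\ge\gamma^{-2}$, then $\bar\eta(\sigma)\ge\eta^*(\gamma,\sigma)/64$, where
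\[
\eta^*(\gamma,\sigma):=\max\{\gamma^{-1}\sigma^{-1/2},\ \gamma^{-2}\}.
\]
We now show that a fixed multiple of $\eta^*$ is too large, even for the stricter criterion (B).

\begin{theorem}\label{fail}
There is an absolute constant $C$ with the following property. Let $\gamma\ge2$, let $\sigma_k\to\sigma\in[\gamma^{-2},\infty]$, and let $\delta_k\ge0$ satisfy
\[
\liminf_{k\to\infty}\delta_k/\sigma_k>C\,\eta^*(\gamma,\sigma).
\]
Then there is an FGL problem with $p=3$, $S\succ0$ and $\lambda_1,\lambda_2>0$, whose constants \eqref{const} are the given $\gamma$ and some $K\le2\gamma^2$, on which some sequence generated by Algorithm 1 starts from positive definite matrices, satisfies {\rm (B)} for every $k$, and does not converge.
\end{theorem}
\begin{proof}
The problem will have $n$ classes with large precision and one class with small precision, all fused together. Put $m=\gamma^{-2}$ and
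\[
Q(a,b,c)=1+ab+c\big((n+1)a(1+ab)+nb\big).
\]
For a complex number $\zeta\ne1$ with $|\zeta|=1$, put
\[
\nu=(\zeta^{-1}-1)/\sigma,\qquad a=\nu,\qquad b=\nu-m,\qquad c=\nu-\frac{m}{1-m\nu},
\]
with $\nu=0$ if $\sigma=\infty$. Since ${\rm Re}\,\nu\le0$, we have $|c-\nu|\le m$.

\emph{Step 1: choice of $n$ and $\zeta$.} We choose them so that
\begin{equation}\label{freq}
|Q(a,b,c)|\le C\,\eta^*(\gamma,\sigma)\sqrt n\,|\zeta-1| .
\end{equation}
In this step all implied constants are absolute.

If $\sigma\ge1/m$, take $\zeta=-1$ and $n=\lceil m^{-2}\rceil$. Then $|a|,|b|,|c|\le3m$, so $Q(a,b,c)=O(1)$. Also $\sqrt n|\zeta-1|\ge2/m$, and \eqref{freq} follows.

If $m\le\sigma<1/m$, take $n=\lceil\sigma/m\rceil\le2\sigma/m$ and $\beta=(1-\sqrt{n/(n+1)})^{1/2}$. Then
\[
\frac1{4n}\le\beta^2\le\frac1n,\qquad Q(i\beta,i\beta,i\beta)=(n+1)(1-\beta^2)^2-n=0 .
\]
As $\sigma\beta\le\sqrt{\sigma m}<1$, we can choose $\zeta$ with $|\zeta-1|=\sigma\beta$ and ${\rm Im}\,\zeta^{-1}>0$. Then $|\nu|=\beta$, and $|1+\sigma\nu|=1$ gives ${\rm Re}\,\nu=-\sigma\beta^2/2$. Hence $|\nu-i\beta|\le2|{\rm Re}\,\nu|\le m$, and $a,b,c$ all lie within $2m$ of $i\beta$. Since $m\le\sqrt{m/\sigma}\le\sqrt{2/n}$, the numbers $a,b,c,i\beta$ have modulus at most $4/\sqrt n$. On the polydisc of this radius the partial derivatives of $Q$ are $O(\sqrt n)$. Therefore $Q(a,b,c)=O(m\sqrt n)$. Finally, $|\zeta-1|\ge\sigma/(2\sqrt n)\ge\sqrt{\sigma m/8}$ and $\eta^*=\sqrt{m/\sigma}$, which proves \eqref{freq}.

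\emph{Step 2: the amplitudes.} Let $L=n+1$, $h_l=m$ for $l\le n$, and $h_L=1/m$. Define vectors in $\mathbb C^L$ by
\[
\hat\theta=(1+ab)\mathbf 1,\qquad
\hat x=\big(b,\dots,b,\ -(n+1)a(1+ab)-nb\big),\qquad
\hat\omega_l=\frac{\hat x_l}{\nu-h_l}.
\]
Then $\hat\omega_l=1$ for $l\le n$. Using $c=\nu+1/(\nu-h_L)$, one checks that
\begin{equation}\label{amp}
\sum_{l}(\hat x+\nu\hat\theta)_l=0,\qquad \hat\omega-\hat\theta+\nu\hat x=\big(0,\dots,0,-Q(a,b,c)\big).
\end{equation}

\emph{Step 3: the problem.} Let $J$ be the $3\times3$ matrix with $J_{12}=J_{21}=J_{13}=J_{31}=1$ and all other entries zero. Its eigenvalues are $0$ and $\pm\sqrt2$. For small $\tau>0$ set $\lambda_1=\lambda_2=\tau$ and
\begin{gather*}
\bT^{(l)}=(\gamma-\sqrt2\tau)I+\tau J\quad(l\le n),\qquad \bT^{(L)}=(\gamma^{-1}+\sqrt2\tau)I+\tau J,\\
\bZ=(\tau J,\dots,\tau J),\qquad S=\bT^{-1}-\bZ .
\end{gather*}
Let $\cA=\{\theta\in\cY\mid\theta_{[12]},\theta_{[13]}\in\mathbb R\mathbf 1,\ \theta_{[23]}=0\}$. Its orthogonal complement consists of all $\xi$ with zero diagonals and $\xi_{[12]},\xi_{[13]}\perp\mathbf 1$.

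Consider the function $v\mapsto\tau\sum_l|v_l|+\tau\sum_l|v_l-v_{l-1}|$ on $\mathbb R^L$. At a positive multiple of $\mathbf 1$, its subdifferential contains a neighbourhood of $\tau\mathbf 1$ in $\tau\mathbf 1+\mathbf 1^\perp$. At $0$ it contains $[-\tau,\tau]^L$. Hence
\begin{equation}\label{face}
\bZ+\xi\in\partial\cP(\bT+\theta)\quad\text{for all sufficiently small }\theta\in\cA,\ \xi\in\cA^\perp .
\end{equation}
In particular $\bT$ solves \eqref{model}. For small $\tau$ we have $S\succ0$ and $\|\bT\|_2=\|\bX\|_2=\gamma$, and Proposition \ref{apriori} gives $\Lambda\le\gamma$. Also $\bX^{(l)}=\sqrt{h_l}\,I+O(\tau)$.

\emph{Step 4: the iterates for $k\ge k_0$.} Define a real-linear isometry $\iota:\mathbb C^L\to\cY$ by
\[
\iota(u)^{(l)}=\frac1{\sqrt2}\begin{pmatrix}0&{\rm Re}\,u_l&{\rm Im}\,u_l\\ {\rm Re}\,u_l&0&0\\ {\rm Im}\,u_l&0&0\end{pmatrix}.
\]
It maps multiples of $\mathbf 1$ into $\cA$ and vectors with zero sum into $\cA^\perp$. Let $\nu_k=(\zeta^{-1}-1)/\sigma_k$, so that $\nu_k\to\nu$ and $(\zeta^k-\zeta^{k+1})/\sigma_k=\nu_k\zeta^{k+1}$. Fix $k_0\ge1$ and $\alpha>0$, and put
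\[
\epsilon=\tau+\alpha+\sup_{k\ge k_0-1}|\nu_k-\nu| .
\]
Below, $\epsilon$ is small and the implied constants depend only on $\gamma$, $\sigma$ and $\inf_k\sigma_k$. For $k\ge k_0$ define
\begin{gather*}
\Theta^k=\bT+\alpha\,\iota(\zeta^k\hat\theta),\qquad
\widetilde\Omega^k=\bT+\alpha\,\iota(\zeta^k\hat\omega),\\
X^k=\bX+\alpha\,\iota\big(\zeta^k(\hat x+(\nu-\nu_{k-1})\hat\theta)\big).
\end{gather*}
Set $\Omega^{k_0}=\widetilde\Omega^{k_0}$, and define the later $\Omega^k$ by Step 2 of Algorithm 1. If $\alpha$ is small enough for the given $\tau$, then \eqref{amp} and \eqref{face} give
\[
(\Theta^k-\Theta^{k+1})/\sigma_k+X^{k+1}-S=\bZ+\alpha\,\iota\big(\zeta^{k+1}(\hat x+\nu\hat\theta)\big)\in\partial\cP(\Theta^{k+1}).
\]
So $\Theta^{k+1}$ also obeys Step 2 of Algorithm 1.

Next we bound $u^k=\Omega^k-\widetilde\Omega^k$. We have $(\bT+\omega)^{-1}=\bX-\bX\omega\bX+O(\|\omega\|^2)$ and $(\nu-h_l)\hat\omega_l=\hat x_l$. Consequently
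\[
R^k:=(\widetilde\Omega^k-\widetilde\Omega^{k+1})/\sigma_k-X^{k+1}+(\widetilde\Omega^{k+1})^{-1}=O(\alpha\epsilon)
\]
uniformly in $k\ge k_0$. Comparing with the update of $\Omega^k$ gives
\[
u^{k+1}+\sigma_k\big((\widetilde\Omega^{k+1})^{-1}-(\Omega^{k+1})^{-1}\big)=u^k+\sigma_kR^k .
\]
Take the inner product with $u^{k+1}$, and apply Lemma \ref{logdet} with $\|\widetilde\Omega^{k+1}\|_2\le2\gamma$. This yields
\[
\|u^{k+1}\|+\sigma_k\psi(\|u^{k+1}\|)\le\|u^k\|+\sigma_k\|R^k\|,\qquad\psi(t)=\frac{t}{2\gamma(2\gamma+t)} .
\]
Let $t_*=8\gamma^2\sup_{k\ge k_0}\|R^k\|$. For small $\epsilon$ we have $t_*\le2\gamma$, and so $\psi(t_*)\ge\sup_{k\ge k_0}\|R^k\|$. Since $\psi$ is increasing and $u^{k_0}=0$, induction gives $\|u^k\|\le t_*=O(\alpha\epsilon)$ for all $k\ge k_0$.

It now follows from \eqref{amp} that
\begin{gather*}
\|E^k\|=\|\Omega^{k+1}-\Theta^{k+1}+(X^k-X^{k+1})/\sigma_k\|=\alpha\big(|Q(a,b,c)|+O(\epsilon)\big),\\
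\|\Omega^{k+1}-\Omega^k\|\ge\alpha\big(\sqrt n\,|\zeta-1|-O(\epsilon)\big).
\end{gather*}
Choose $\tau$ small, then $k_0$ large, and then $\alpha$ small. By \eqref{freq} and the hypothesis on $\delta_k$, criterion (B) holds for all $k\ge k_0$. The steps $\|\Omega^{k+1}-\Omega^k\|$ are bounded away from zero, so the sequence does not converge.

\emph{Step 5: the iterates for $k<k_0$.} We run exact iterations backwards. Let $\Pi_\cA$ be the orthogonal projection onto $\cA$. Suppose that $z^{k+1}$ is close to $\bar z$ and $\Theta^{k+1}-\bT\in\cA$. By \eqref{face},
\[
W=\big(-\Pi_\cA(X^{k+1}-\bX),\ X^{k+1}-(\Omega^{k+1})^{-1},\ \Theta^{k+1}-\Omega^{k+1}\big)\in\cT(z^{k+1}).
\]
Put $z^k=z^{k+1}+\sigma_kW$. Then \eqref{incl} holds with $E^k=0$, so (B) holds. Moreover $\Theta^k-\bT\in\cA$, and $z^k\to\bar z$ as $z^{k+1}\to\bar z$. After decreasing $\alpha$ if necessary, we can repeat this $k_0$ times and reach a point $z^0$ with positive definite components.
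\end{proof}

\begin{corollary}
Let $\sigma_k\uparrow\sigma_\infty\le\infty$, and suppose that $\delta_k/\sigma_k$ has a limit in $[0,\infty]$. Criterion {\rm (B)} alone guarantees the convergence of Algorithm 1 on every solvable FGL problem if and only if $\delta_k/\sigma_k\to0$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{asym}(ii). If the limit is positive, take $\gamma\ge2$ so large that $\gamma^{-2}\le\sigma_\infty$ and $C\eta^*(\gamma,\sigma_\infty)$ is below the limit. Then apply Theorem \ref{fail}.
\end{proof}

\section{Conclusion}
We have shown that rPPA contracts the distance to the KKT point at every iteration by an explicit factor, under stopping rules that need no summable tolerances. For $\gamma^{-2}\le\sigma\le\gamma^2$, the worst-case number of iterations per digit is of order $\gamma^2/\sigma$, the square root of what the earlier rate gives. Both the rate and the admissible tolerance are optimal up to absolute constants for all $\sigma\ge\gamma^{-2}$, the latter on the class of FGL problems with $\Lambda\le\gamma$. The upper bounds remain valid for $\sigma<\gamma^{-2}$ and for $\Lambda>\gamma$, but we do not claim that they are optimal there. Nor do we claim optimality for the count of Newton steps, which does not use the fast local convergence of the SSN method.

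\end{document}
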